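# The Price of Variance Weighting in Gaussian Process Based Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove lower bounds for the moving horizon estimator of Wolff, Lopez, and Müller, whose cost is weighted by the inverse posterior variance of a Gaussian process. We consider smooth systems near an equilibrium with a stable, invertible, and observable linearization. The kernels are fixed, and some of the finitely many training inputs cluster at the equilibrium. We assume that either the sensors are redundant, or the horizon and the prior variance of the output model are large. For noise level $\varepsilon$, base covariances $r^2I$, and sufficiently long horizons, the mean squared error is then of order $\varepsilon^2+\exp(-\Theta(r^2/\varepsilon^2))$. Hence, for the customary choice $r=\varepsilon$, the error does not vanish with the noise, whereas constant weights achieve order $\varepsilon^2$. We also show that the gain $1/r$ in the known stability bound is attained, even without model error. Finally, we give a scalar example in which the estimator is consistent with one sensor and inconsistent with two.

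## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a dynamical system by fitting a trajectory to the most recent measurements [3], [4]. If no model is available, one can be learned by Gaussian process (GP) regression [5]. Wolff, Lopez, and Müller [1] use the posterior mean as the model and add the posterior variance to the covariance matrices in the cost. Residuals are thus penalized less where the model is uncertain. They prove practical robust exponential stability, provided that the learned model is detectable.

However, their proof replaces the variable weights by their extreme values. The resulting noise gain grows like the square root of the ratio between the largest and the smallest weight, and this ratio is large for accurate sensors. In [1, Rem. 2], the authors ask for a proof technique that uses the variable weights to reduce conservatism. This raises the question of whether the loss is due to the proof or to the estimator.

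The available results for related schemes are upper bounds. The extended version [2] of [1] also proves robust stability for a variance-weighted cost. The recent kernel-based MHE in [6] comes with an error bound for data-dependent weights, which are fixed before the optimization. GP based Kalman filters [7] likewise evaluate the variance at an estimate that is already available. In contrast, the weights in [1] depend on the decision variables. It is known that this can be harmful. Aravkin and Burke [8] observe that, without log-determinant terms, a smoother tries to drive state-dependent weights to zero. Heavy tails have also been reported for the continuously updated estimator in econometrics [9]. These observations do not settle the question, since the weights in [1] are bounded away from zero and the estimator is provably stable. We are not aware of earlier lower bounds for it.

The contribution of this work is to show that the loss is due to the estimator, and to determine its order. Our setting consists of operation near a stable equilibrium, fixed kernels, and training data that identify the linearization. We further require redundant sensors or a condition that holds for long horizons and weakly informative output priors. In this setting, the error stays bounded away from zero with non-vanishing probability as the noise tends to zero (Theorem 1). The worst-case gain in [1] has the optimal order (Theorem 2). For observable models, a bound involving only the weights along the true trajectory holds below a noise threshold (Theorem 3). Together, these results characterize the base covariances $r^2I$ for which the estimator is consistent (Corollary 2).

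Sections II and III describe the setting and the scheme. Section IV states the results, Section V treats an example, and Section VI concludes. All proofs are in the Appendix.

## II. PRELIMINARIES AND SETTING

We write $\|\cdot\|$ for Euclidean and operator norms, $\|z\|_P^2=z^\top Pz$, and $\operatorname{col}(\cdot)$ for stacking. We consider systems without control input,

$$x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),\tag{1}$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$.

**Assumption 1.** The maps $f,h$ are $C^2$ and $f(0)=0$. The matrix $A=Df(0)$ is Schur stable and invertible. With $C=Dh(0)$, the pair $(A,C)$ is observable.

We call the sensors *redundant* if $p>n=\operatorname{rank}C$. We set $\nu=1$ in this case and $\nu=n+1$ otherwise.

Let $\varepsilon>0$ be the noise level. In the offline phase, $N$ regression inputs are used. They consist of an arbitrary fixed finite set $\mathcal D_0\subset\mathbb R^n\setminus\{0\}$ and a cluster of points $\varepsilon^\gamma\zeta_i$. Here, $\gamma\in(1/2,1)$ and the $\zeta_i$ are fixed, and the $\zeta_i$ do not lie in an affine hyperplane. The plant is thus excited around its operating point with a small amplitude that exceeds the noise level. Each regression output has an error of at most $b\varepsilon$, where $b$ is fixed. This also covers errors of order $\varepsilon$ in the measured states.

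Each component of $f$ and $h$ is modeled by its own GP, with noise variance $\varepsilon^2$ and kernel

$$k(z,z')=\sigma_f^2\exp\big(-\tfrac12(z-z')^\top\Lambda^{-1}(z-z')\big).$$

We allow constant prior means, so that placing the equilibrium at the origin is no restriction. The hyperparameters $\sigma_f>0$ and $\Lambda\succ0$ may depend on the component, but not on $\varepsilon$. The posterior means are denoted by $F$ and $H$, and the diagonal matrices of posterior variances by $\Sigma_x$ and $\Sigma_y$. Let $L_x$ be the largest value of $\sigma_f\|\Lambda^{-1/2}\|$ among the state GPs, and $L$ the largest among all GPs. Let $\sigma_y$ be the smallest $\sigma_f$ among the output GPs.

As $\varepsilon\to0$, the posterior converges to a *limit model* $(F_*,H_*,\Sigma_{x*},\Sigma_{y*})$, see Lemma 1. It is obtained by conditioning on the exact values on $\mathcal D=\mathcal D_0\cup\{0\}$ and the exact derivatives at $0$.

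**Assumption 2.** The constraint set $\mathbb X$ is compact and convex, and its interior contains $0$ and $F_*(\mathbb X)$. There are $\mu,c_o>0$ such that, for all points in $\mathbb X$,

$$\|F_*(z)-F_*(z')\|\ge2\mu\|z-z'\|,\tag{2}$$

$$\max_{0\le j\le\nu}\|z_j-z_j'\|\le\frac{c_o}2\sum_{j=1}^\nu\Big(\|z_{j-1}-F_*(z_j)-z'_{j-1}+F_*(z_j')\|+\|H_*(z_j)-H_*(z_j')\|\Big).\tag{3}$$

These inequalities express invertibility and observability on $\mathbb X$. On suitable small sets, Assumption 2 follows from Assumption 1 (Proposition 1).

Unless stated otherwise, the online phase is as follows. We have $x(0)=0$ and $v(t)\sim\mathcal N(0,\varepsilon^2I)$. The vectors $w(t)/\varepsilon$ have a fixed bounded distribution with zero mean and covariance $I$. All these variables are independent, and probabilities are conditional on the training data. Since $A$ is Schur stable, $\sup_t\|x(t)\|=O(\varepsilon)$.

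Throughout, constants may depend on all fixed quantities, including the horizon. They never depend on $\varepsilon$, on $t$, or on the parameter $r$ introduced next.

## III. GP BASED MHE SCHEME

Fix $\eta\in(0,1)$, $P\succ0$, and a horizon $M\ge\nu$. Let $z_j$ denote the candidate for $x(t-j)$. At time $t\ge M$, the scheme of [1] minimizes

$$J=\eta^M\|z_M-\hat x(t-M)\|_P^2+\sum_{j=1}^M\eta^{j-1}\Big(\|\bar w_j\|^2_{Q(z_j)^{-1}}+\|\bar v_j\|^2_{R(z_j)^{-1}}\Big)\tag{4}$$

over $z_0,\dots,z_M\in\mathbb X$. Here,

$$\bar w_j=z_{j-1}-F(z_j),\qquad\bar v_j=y(t-j)-H(z_j),$$

$$Q(z)=r^2I+\Sigma_x(z),\qquad R(z)=r^2I+\Sigma_y(z),\qquad 0<r\le1.\tag{5}$$

The estimate is $\hat x(t)=z_0$ for a global minimizer, selected measurably, and the error is $e(t)=\hat x(t)-x(t)$. For $t<M$, the horizon is $t$, and $\hat x(0)\in\mathbb X$ is given. We denote by $\omega(z)^2$ the largest diagonal entry of $Q(z)$ and $R(z)$.

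The customary tuning described in [1, Sec. III] matches the base covariances to the noise, i.e., $r=\varepsilon$. We use the variances of the latent functions in (5). Including the noise variance as well replaces $r^2$ by $r^2+\varepsilon^2$.

For a quadratic Lyapunov function, the known guarantee reads as follows. Let $Q_{\min},R_{\min}$ be diagonal with entries $\sigma_f^2+\varepsilon^2+r^2$. Suppose that $4\eta^M<1$ and that, for all $z,z'\in\mathbb X$ and $w\in\mathbb R^n$,

$$\|F(z)-F(z')+w\|_P^2\le\eta\|z-z'\|_P^2+\|w\|^2_{Q_{\min}^{-1}}+\|H(z)-H(z')\|^2_{R_{\min}^{-1}}.\tag{6}$$

Then [1, Thm. 1] provides $c>0$ and $\lambda\in(0,1)$ such that every trajectory in $\mathbb X$ satisfies

$$\|e(t)\|\le c\max\Big\{\lambda^t\|e(0)\|,\ \tfrac1r\max_{j<t}\|w(j)\|,\ \tfrac1r\max_{j<t}\|v(j)\|,\ \tfrac\alpha r\Big\},\tag{7}$$

where $\alpha$ is the largest model error on $\mathbb X$.

Our lower bounds involve the cost of a detour that avoids the training data. With $d_P=\max_{z,z'\in\mathbb X}\|z-z'\|_P^2$, define

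$$\Gamma_M=\eta^Md_P+\inf\sum_{j=1}^M\eta^{j-1}\Big(\|z_{j-1}-F_*(z_j)\|^2_{\Sigma_{x*}(z_j)^{-1}}+\|h(0)-H_*(z_j)\|^2_{\Sigma_{y*}(z_j)^{-1}}\Big),\tag{8}$$

where the infimum is over $z_0\in\mathbb X$ and $z_1,\dots,z_M\in\mathbb X\setminus\mathcal D$. This number is finite and independent of $\varepsilon$ and $r$.

**Assumption 3.** The sensors are redundant, or $4L_x^2\Gamma_M<\mu^2\eta^{\nu-1}$.

The second alternative ensures that completing a detour is cheaper than returning from it. For every system satisfying Assumption 1, our assumptions can be met together with those of [1].

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Let $\sqrt\eta$ exceed the spectral radius of $A$. Then there are an ellipsoid $\mathbb X$ and a matrix $P$ such that Assumption 2 holds, and (6) holds for all small $\varepsilon$ and all $r\le1$. Neither $\mathbb X$ nor $P$ depends on the signal variances of the output GPs.*

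*(b) Let Assumption 2 hold. For every $\Gamma>0$, there are $\bar M,\bar\sigma$ such that $\Gamma_M<\Gamma$ whenever $M\ge\bar M$ and $\sigma_y\ge\bar\sigma$. In particular, Assumption 3 holds for all large $M$ and $\sigma_y$.*

## IV. LOWER AND MATCHING UPPER BOUNDS

We begin with the probability of a large error.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, there are $\rho,\underline c,\bar c,\varepsilon_0,r_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $r\le r_0$, and $t\ge M$,*

$$\mathbb P\big(\|e(t)\|\ge\rho\big)\ge\underline c\,\exp(-\bar c\,r^2/\varepsilon^2).\tag{9}$$

*(b) For every $\delta\in(0,1)$, there are $\bar M,\bar\sigma$ with the following property. If $M\ge\bar M$ and $\sigma_y\ge\bar\sigma$, then there are $\rho,\varepsilon_0>0$ such that $\mathbb P(\|e(t)\|\ge\rho)\ge1-\delta$ for all $\varepsilon\le\varepsilon_0$, $r\le2\varepsilon$, and $t\ge M$.*

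The proof is given in Appendices C and D. Near the true trajectory, some linear combination of the last $\nu$ measurements cannot be explained by any state. Its cost is of order $(\text{noise}/r)^2$ for $r\ge\varepsilon$, whereas the cost of a detour stays bounded. For $r=\varepsilon$, ordinary noise fluctuations therefore suffice to make the detour cheaper.

For this tuning, the error does not tend to zero, although both the noise and the model error along the true trajectory are $O(\varepsilon)$. Training noise alone can cause the same failure, and in that case the failure is permanent.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $x(0)=0$, $w\equiv0$, and $v\equiv0$. Fix the training errors for $f$, and let those for $h$ be independent $\mathcal N(0,\varepsilon^2)$ variables. There are $\rho,\underline c>0$ such that, for all small $\varepsilon$ and all $r\le2\varepsilon$, with probability at least $\underline c$ over the training data,*

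$$\|e(t)\|\ge\rho\qquad\text{for all }t\ge M.$$

Next, we show that the factor $1/r$ multiplying the noise in (7) cannot be improved. To remove the model error, we take the learned model itself as the true system. By Lemma 1, this system also matches the training data up to $O(\varepsilon)$.

**Theorem 2.** *Let Assumptions 1–3 hold. There are $\rho,K,r_0>0$ such that the following holds for $\varepsilon\le r\le r_0$ and $t\ge M$. System (1), with $(f,h)$ replaced by $(F,H)$, has a trajectory with $x\equiv0$ such that, for $\hat x(0)=0$,*

$$\sup_j\|w(j)\|\le Kr,\qquad\sup_j\|v(j)\|\le Kr,\qquad\|e(t)\|\ge\rho.$$

*If the sensors are redundant and $\sum_{j=1}^M\eta^{j-1}\big(\log\det Q(z_j)+\log\det R(z_j)\big)$ is added to (4), the statement holds with $K\sqrt{\log(1/r)}$ and $\rho/\sqrt{\log(1/r)}$ in place of $K$ and $\rho$.*

The proof is given in Appendix E. Any maximum-type stability bound for (4) must thus have a noise gain of at least $\rho/(Kr)$ or an offset of at least $\rho$. For redundant sensors, the likelihood correction of [8] still leaves an offset-free gain of order at least $1/(r\log(1/r))$.

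Below the noise level of Theorem 2, the variable weights can be exploited. The following bound involves their values only along the true trajectory.

**Theorem 3.** *For arbitrary training data, suppose that $(F,H)$ satisfies (3) with $c_o$ in place of $c_o/2$. Consider any true trajectory in $\mathbb X$ and any $t\ge M$. Let $V$ be the value of (4) at $z_j=x(t-j)$, and set*

$$\bar\omega=\max_{1\le j\le\nu}\omega(x(t-j)),\qquad K_o=c_o\nu\sqrt{2\eta^{1-\nu}}.$$

*If $2K_oL\sqrt V\le1$, then $\|e(t)\|\le4K_o\bar\omega\sqrt V$.*

The condition on $V$ cannot be dropped, since the trajectory in Theorem 2 has $V=O(1)$, $\bar\omega=O(r)$, and $\|e(t)\|\ge\rho$. Combining Theorems 1 and 3 gives the order of the mean squared error.

**Corollary 2.** *Let Assumptions 1 and 2 hold. For every sufficiently large $M$ that satisfies Assumption 3, there are $\underline c,\bar c>0$ such that, for all small $\varepsilon$ and all $r\in(0,1]$,*

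$$\underline c\big(\varepsilon^2+e^{-\bar cr^2/\varepsilon^2}\big)\le\liminf_{t\to\infty}\mathbb E\|e(t)\|^2\le\limsup_{t\to\infty}\mathbb E\|e(t)\|^2\le\bar c\big(\varepsilon^2+e^{-\underline cr^2/\varepsilon^2}\big).\tag{10}$$

*If $\Sigma_x$ and $\Sigma_y$ are deleted from (5), then $\limsup_t\mathbb E\|e(t)\|^2\le\bar c\,\varepsilon^2$.*

Theorem 3 and Corollary 2 are proved in Appendix F.

**Remark 1.** By (10), the asymptotic mean squared error vanishes with the noise if and only if $r/\varepsilon\to\infty$. The rate $\varepsilon^2$ requires $r^2$ to be at least of order $\varepsilon^2\log(1/\varepsilon)$, and a large enough multiple suffices. The posterior variance along the true trajectory is $O(\varepsilon^2)$. In this setting, the estimator is therefore consistent only if the variance has a vanishing relative effect on the weights along that trajectory.

**Remark 2.** As in [1], our results concern global minimizers. A local solver need not find the detour. The simulation in [1] reports base covariances far above the noise variances, so there is no conflict with Theorem 1. We do not treat kernel hyperparameters that are re-optimized as $\varepsilon\to0$.

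## V. APPLICATION TO A SCALAR SYSTEM

The following example shows that the error and its probability can both be substantial, and that Assumption 3 cannot be omitted. Consider

$$x(t+1)=\tfrac12x(t)+w(t),\qquad y_i(t)=x(t)+v_i(t),\quad i=1,\dots,p,$$

with $\mathbb X=[-1,1]$. All GPs have zero prior mean, $\sigma_f=10$, and $\Lambda=4$. We use $\mathcal D_0=\emptyset$ and ten cluster points with $\sum_i\zeta_i=0$. The tuning is $r=\varepsilon$, $\eta=1/2$, $P=0.004$, and any $M\ge3$.

The components of the limit model are

$$F_*(z)=\tfrac12ze^{-z^2/8},\qquad H_{*,i}(z)=ze^{-z^2/8},\qquad\sigma_*^2(z)=100\big(1-(1+z^2/4)e^{-z^2/4}\big).$$

Since $0.66\le H_{*,i}'\le1$ on $\mathbb X$, Assumption 2 holds. The Lipschitz constant of $F$ on $\mathbb X$ tends to $1/2$, and $2P<1/100$. Hence, (6) holds for small $\varepsilon$ by inequality (15) in the Appendix, and the stability theorem of [1] applies for every $p$.

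**Proposition 2.** *Let $t\ge M$. If $p=1$, then $e(t)\to0$ in probability as $\varepsilon\to0$. If $p\ge2$, then*

$$\liminf_{\varepsilon\to0}\mathbb P\big(|e(t)|>0.3\big)\ge\mathbb P\big(\chi^2_{p-1}>1.1\,(0.12+0.588p)\big).$$

The proof is given in Appendix G. The right-hand side exceeds $0.23$ for two sensors and $0.67$ for ten, and it tends to one as $p\to\infty$. Adding a second, equally accurate sensor thus destroys consistency, for every horizon $M\ge3$.

## VI. CONCLUSION

We determined the order of the worst-case gain and of the mean squared error of variance-weighted GP based MHE under Assumptions 1–3, the latter up to constants in the exponent. The dependence of the known stability bound on the extreme weights cannot be removed. With base covariances matched to the noise, the estimator is inconsistent. Inflating them by a logarithmic factor restores the optimal mean square rate under the noise model considered here.

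It remains open to replace Assumption 3 by a necessary and sufficient condition, and to include marginal likelihood optimization of the kernels.

## APPENDIX

### A. The posterior for small noise

It is known that coalescing inputs act as derivative observations, see, e.g., [10, Sec. 5.3]. We need the following quantitative version.

**Lemma 1.** *Under Assumption 1, the following holds for small $\varepsilon$, uniformly over training errors bounded by $b\varepsilon$.*

*(i) As $\varepsilon\to0$, $(F,H)\to(F_*,H_*)$ uniformly with two derivatives, and the variances converge uniformly. The limit variances are positive outside $\mathcal D$ and proportional to $\sigma_f^2$. The limit means do not depend on $\sigma_f$.*

*(ii) The residuals of $(F,H)$ on the training data are $O(\varepsilon)$. There are $c_1,c_d>0$, with $c_d$ depending only on the $\zeta_i$, such that, with $s=r+c_d\varepsilon$,*

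$$\|F(0)\|+\|H(0)-h(0)\|\le c_1\varepsilon,\tag{11}$$

$$\|F(z)-F(0)-Az\|+\|H(z)-H(0)-Cz\|\le c_1(\varepsilon^{1-\gamma}+\|z\|)\|z\|,\tag{12}$$

$$\omega(z)\le s+c_1(\varepsilon^{1-\gamma}+\|z\|)\|z\|.\tag{13}$$

*(iii) Under Assumption 2, $F(\mathbb X)\subset\mathbb X$, and $(F,H)$ satisfies (2) and (3) with $\mu$ and $c_o$ in place of $2\mu$ and $c_o/2$.*

*(iv) For any training data, each posterior standard deviation is Lipschitz with constant $\sigma_f\|\Lambda^{-1/2}\|$.*

*(v) If the training errors of a component are instead independent $\mathcal N(0,\varepsilon^2)$ variables, its posterior mean at $0$ is Gaussian with variance at least $\varepsilon^2/(4N)$.*

**Proof.** Fix one component $\varphi$ of $f$ or $h$ and subtract its prior mean. Let $\mathcal H$ be the reproducing kernel Hilbert space, and write $k_z=k(\cdot,z)$. The norm of $\mathcal H$ dominates, up to a constant, the supremum norms of all derivatives of order at most two. Moreover, $\mathcal H$ contains every polynomial times $k_0$ [11, Secs. 4.3, 4.4]. Hence, the map $\Psi u=(u|_{\mathcal D},Du(0))$ is onto, and it remains so if an evaluation outside $\mathcal D$ is appended.

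Let $\Pi$ be the orthogonal projection onto $\ker\Psi$. The limit mean is the function $u_*$ with $\Pi u_*=0$ and $\Psi u_*=\Psi\varphi$. The limit variance is $\langle k_z,\Pi k_z\rangle$. This gives the claims on positivity and on $\sigma_f$.

Let $d_i$ be the regression inputs and $y^d$ the vector of regression outputs. Define $Bu=\varepsilon^{-1}(u(d_i))_{i=1}^N$ and $T=(I+B^*B)^{-1}$. The operators $T$, $BT$, and $BTB^*$ have norm at most one. By the matrix inversion lemma, the usual posterior formulas (see also [12]) become

$$m=TB^*y^d/\varepsilon,\qquad\sigma^2(z)=\langle k_z,Tk_z\rangle=\max\{u(z)^2:\|u\|_{\mathcal H}^2+\|Bu\|^2\le1\}.$$

We call $u$ *admissible* if it satisfies the last constraint. Statement (iv) follows from

$$|\sigma(z)-\sigma(z')|\le\|k_z-k_{z'}\|_{\mathcal H}\le\sigma_f\|\Lambda^{-1/2}(z-z')\|.$$

Taylor's theorem gives $u(\varepsilon^\gamma\zeta_i)=u(0)+\varepsilon^\gamma Du(0)\zeta_i+O(\varepsilon^{2\gamma}\|u\|_{\mathcal H})$. Since $2\gamma>1$, it follows that $\|B\Pi\|\to0$. Since the $\zeta_i$ span $\mathbb R^n$ affinely, it also follows that

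$$\max_{\mathcal D}|u|+\varepsilon^\gamma\|Du(0)\|\le c_0\varepsilon\big(\|Bu\|+o(1)\|u\|_{\mathcal H}\big),\tag{14}$$

where $c_0$ depends only on the $\zeta_i$.

By (14), $\|\Psi T\|=O(\varepsilon^{1-\gamma})$, and therefore $\|(I-\Pi)T\|\to0$. In addition, $\|(I-T)\Pi\|=\|TB^*B\Pi\|\to0$. As $T$ and $\Pi$ are self-adjoint, we obtain

$$\|T-\Pi\|\to0,\qquad\|TB^*\|^2=\|T(I-T)\|\to0.$$

Since $\Psi(\varphi-u_*)=0$, we can write $y^d/\varepsilon=Bu_*+\xi$ with $\|\xi\|=O(1)$. Consequently,

$$m-u_*=-Tu_*+TB^*\xi\to0\quad\text{in }\mathcal H.$$

This proves (i). By convexity of $\mathbb X$, the Lipschitz constants of $F-F_*$ and $H-H_*$ on $\mathbb X$ tend to zero. Their contributions to (2) and (3) can be absorbed, and uniform convergence gives $F(\mathbb X)\subset\mathbb X$. This proves (iii).

The expression for $m-u_*$ also shows that $\|B(m-u_*)\|=O(1)$, so the training residuals are $O(\varepsilon)$. Applying (14) to $m-u_*$ gives $m(0)=\varphi(0)+O(\varepsilon)$ and $Dm(0)=D\varphi(0)+O(\varepsilon^{1-\gamma})$. Together with the bound on the second derivatives, this yields (11) and (12). For admissible $u$, (14) gives $|u(0)|\le2c_0\varepsilon$ and $\|Du(0)\|\le2c_0\varepsilon^{1-\gamma}$. This yields (13) with $c_d=2c_0$.

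Finally, $m(0)=\beta^\top y^d$ for a vector $\beta$ that does not depend on $y^d$. Apply the estimate $m(0)=\varphi(0)+O(\varepsilon)$ to exact data from $\varphi=k_0/\sigma_f^2$. Since $|\varphi|\le1=\varphi(0)$, we get $\sqrt N\|\beta\|\ge1/2$, which proves (v). ∎

### B. Proof of Proposition 1

(a) Choose $\lambda<\sqrt\eta$ and $P_0\succ0$ such that $A$ has induced $P_0$-norm less than $\lambda$. The linear maps $A$ and $C$ satisfy (2) and (3) for suitable constants. On a small $P_0$-ball $\mathbb X$ around the origin, $F_*-A$ and $H_*-C$ have arbitrarily small Lipschitz constants. Hence, (2) and (3) hold for the limit model. Moreover, $F_*$ fixes $0$ and contracts with a factor below $\lambda$, so it maps $\mathbb X$ into its interior.

For small $\varepsilon$, the map $F$ also contracts with factor $\lambda$. The Cauchy–Schwarz inequality gives

$$\|F(z)-F(z')+w\|_{P_0}^2\le\eta\|z-z'\|_{P_0}^2+\frac{\eta}{\eta-\lambda^2}\|w\|_{P_0}^2.\tag{15}$$

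The entries of $Q_{\min}$ are at most $\sigma_f^2+2$, so (6) holds if $P$ is a small fixed multiple of $P_0$. None of these choices involves the signal variances of the output GPs.

(b) Since $F_*$ is injective on $\mathbb X$, only countably many forward orbits meet $\mathcal D$. Pick $\zeta\in\mathbb X$ whose orbit does not. For $1\le l\le M$, set $z_j=\zeta$ if $j\ge l$, and $z_j=F_*^{\,l-j}(\zeta)$ if $j<l$. The process residuals in (8) vanish for $j\le l$. Therefore,

$$\Gamma_M\le\eta^Md_P+c\,\eta^l+c(l)/\sigma_y^2,$$

where $c$ and $c(l)$ depend neither on $M$ nor on the output signal variances, and $c$ does not depend on $l$. Choose first $l$, and then $\bar M$ and $\bar\sigma$. ∎

### C. A deterministic criterion for a large error

We use a parity relation, as in fault detection [13]. The matrix $\mathcal O=\operatorname{col}(C,CA,\dots,CA^{\nu-1})$ is injective. There is a unit vector $q=\operatorname{col}(q_0,\dots,q_{\nu-1})$ with

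$$q^\top\mathcal O=0,\qquad\textstyle\sum_iq_i\ne0.$$

For redundant sensors, take $q$ orthogonal to the range of $C$. Otherwise, take $q_i$ to be the coefficient of $\lambda^i$ in $\det(\lambda I-A)$ times a fixed nonzero vector, and normalize. The two properties follow from the Cayley–Hamilton theorem and from $\det(I-A)\ne0$.

At time $t\ge M$, define

$$\mathbf y=\operatorname{col}\Big(y(t-\nu+i)-H(0)-C\sum_{l=0}^{i-1}A^lF(0)\Big)_{i=0}^{\nu-1},$$

$$S=q^\top\mathbf y,\qquad U=\|\mathbf y\|+\|F(0)\|,\qquad Y=\max_{1\le j\le M}\|y(t-j)-h(0)\|.$$

By (11), $U\le c_2(Y+\varepsilon)$ for some $c_2$. The next two lemmas hold for arbitrary measured outputs.

**Lemma 2.** *There is $c_A\ge1$, depending only on $(A,C)$, with the following property for small $\varepsilon$. Let $G,\rho'>0$ and $0<\theta\le1/2$ satisfy*

$$2c_A^2(G+1)c_1(\varepsilon^{1-\gamma}+\rho')\le\theta.$$

*If a sequence satisfies $\|z_j\|\le\rho'$ and $\|\bar w_j\|,\|\bar v_j\|\le G\omega(z_j)$ for $1\le j\le\nu$, then*

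$$\max_{1\le j\le\nu}\|z_j\|\le2c_A(U+Gs),\qquad|S|\le2c_AGs+\theta U.$$

**Proof.** Let $E=\max_{1\le j\le\nu}\|z_j\|$, $\tau=c_1(\varepsilon^{1-\gamma}+\rho')$, and $\Delta=Gs+(G+1)\tau E$. By (12) and (13), for $1\le j\le\nu$,

$$\|z_{j-1}-Az_j-F(0)\|\le\Delta,\qquad\|y(t-j)-H(0)-Cz_j\|\le\Delta.$$

Solving this linear recursion from $z_\nu$ and using that $\mathcal O$ is injective, we obtain, for a suitable $c_A$,

$$\|\mathbf y-\mathcal Oz_\nu\|\le c_A\Delta,\qquad E\le c_A(U+\Delta).$$

Since $c_A(G+1)\tau\le1/4$, the second inequality gives $E\le2c_A(U+Gs)$. Since $q^\top\mathcal O=0$, the first gives

$$|S|\le c_A\Delta\le c_AGs+\theta(U+Gs)\le2c_AGs+\theta U.\qquad∎$$

**Lemma 3.** *Let Assumptions 1–3 hold. Fix $\Gamma>\Gamma_M$ and set $G=\sqrt{\Gamma\eta^{1-\nu}}$. If the sensors are not redundant, choose $\Gamma$ such that $GL_x\le\mu/2$. For every $\theta>0$, there are $\rho,\delta_0>0$ such that the conditions $\varepsilon,r,Y\le\delta_0$ and*

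$$|S|>2c_AGs+\theta(Y+\varepsilon)\tag{16}$$

*imply $\|\hat x(t)\|\ge2\rho$, for every prior in $\mathbb X$ and every minimizer of (4).*

**Proof.** Fix a sequence for which the expression in (8) is less than $\Gamma$. By Lemma 1(i), and since $Q\succeq\Sigma_x$ and $R\succeq\Sigma_y$, its cost (4) is at most $\Gamma$ if $\delta_0$ is small. Every minimizer therefore satisfies $\|\bar w_j\|,\|\bar v_j\|\le G\omega(z_j)$ for $j\le\nu$.

Apply Lemma 2 with $\min\{\theta/c_2,1/2\}$ in place of $\theta$ and a small fixed $\rho'$. Its conclusion contradicts (16). Hence, $\|z_j\|>\rho'$ for some $1\le j\le\nu$.

It remains to propagate this error to $z_0$. This variable occurs only in $\bar w_1$, and $F(\mathbb X)\subset\mathbb X$, so $z_0=F(z_1)$. For redundant sensors, $\nu=1$, and Lemma 1(iii) gives $\|z_0\|\ge\mu\rho'-c_1\varepsilon$.

Otherwise, Lemma 1(iv) and (13) at $z=0$ give $\|\bar w_j\|\le G(s+L_x\|z_j\|)$. Consequently,

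$$\|z_{j-1}\|\ge\tfrac\mu2\|z_j\|-Gs-c_1\varepsilon,\qquad1\le j\le\nu.$$

In both cases, $\|z_0\|\ge\min\{1,\mu/2\}^\nu\rho'-O(\delta_0)$. Decreasing $\delta_0$ completes the proof. ∎

### D. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Condition on the process noise. Stack the $M$ measurement noise vectors of the window and divide by $\varepsilon$. Let $\xi\sim\mathcal N(0,1)$ be the coordinate of this vector along $q$ (padded with zeros), and let $\xi_\perp$ be the orthogonal remainder, which is independent of $\xi$. By (11) and $\sup_t\|x(t)\|=O(\varepsilon)$, there is $c_3$ such that

$$S=\varepsilon\xi+S_0,\qquad|S_0|\le c_3\varepsilon,\qquad Y\le\varepsilon(|\xi|+\|\xi_\perp\|+c_3),$$

where $S_0$ does not depend on $v$. For small $\varepsilon$, the inequality $\|\hat x(t)\|\ge2\rho$ implies $\|e(t)\|\ge\rho$.

(a) Take $\theta=1/2$ in Lemma 3, and choose $b_1$ with $\mathbb P(\|\xi_\perp\|\le b_1)\ge1/2$. Let $\xi_0=c_4(1+r/\varepsilon)$ with $c_4$ sufficiently large. On the event

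$$\xi_0\le\xi\le\xi_0+1,\qquad\|\xi_\perp\|\le b_1,$$

condition (16) holds. Moreover, $Y=O(r+\varepsilon)\le\delta_0$ if $r_0$ and $\varepsilon_0$ are small. The event has probability at least $\frac12(2\pi)^{-1/2}e^{-(\xi_0+1)^2/2}$, which proves (9).

(b) The constants $c_A,c_d,\mu,L_x$ depend neither on $M$ nor on the output signal variances. Choose $\Gamma$ so small that $GL_x\le\mu/2$ and $2c_AG(2+c_d)\le\delta/3$. Take $\bar M\ge\nu$ and $\bar\sigma$ from Proposition 1(b).

Now fix $M\ge\bar M$ and hyperparameters with $\sigma_y\ge\bar\sigma$. Choose $b_1$ with $\mathbb P(Y+\varepsilon>b_1\varepsilon)\le\delta/3$, and set $\theta=\delta/(3b_1)$. For small $\varepsilon$ and $r\le2\varepsilon$, Lemma 3 applies unless $Y+\varepsilon>b_1\varepsilon$ or $|S|\le2\delta\varepsilon/3$. The latter event has probability at most $2\delta/3$, since the density of $\xi$ is less than $1/2$. ∎

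**Proof of Corollary 1.** Here, $Y=0$, and $S$ is the same for all $t\ge M$. It equals $-(\sum_iq_i)^\top H(0)$ plus a constant. By Lemma 1(v), it is Gaussian with standard deviation at least a constant times $\varepsilon$. Hence, (16) with $\theta=1$ has probability at least some $c>0$, whatever the mean of $S$.

The threshold in (16), and thus $c$, does not depend on $b$. Enlarge $b$ so that all training errors are at most $b\varepsilon$ with probability at least $1-c/2$. With probability at least $c/2$, Lemma 3 then applies at every $t\ge M$. ∎

### E. Proof of Theorem 2

Let $w\equiv-F(0)$, so that $x\equiv0$ and $\|w\|\le c_1r$. Choose $\operatorname{col}(v(t-\nu),\dots,v(t-1))=Kr\,q$, and let $v$ vanish at all other times. Then

$$|S|\ge Kr-O(\varepsilon),\qquad Y\le Kr+c_1\varepsilon,\qquad s\le(1+c_d)r.$$

For a sufficiently large fixed $K$, condition (16) holds with $\theta=1/2$. For small $r_0$, Lemma 3 gives the first claim.

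For the second claim, note that the added term varies over $\mathbb X^M$ by at most $O(\log(1/r))$. Comparison with a fixed detour shows that, for bounded $Y$, the part (4) of the optimal cost is at most $G^2:=c\log(1/r)$ with a suitable $c$. The added term does not involve $z_0$, so $z_0=F(z_1)$ still holds.

Choose $v(t-1)=K'Gr\,q$. Then $Y\to0$ as $r\to0$, and $|S|=\|\mathbf y\|=K'Gr$. Since $G\varepsilon^{1-\gamma}\le Gr^{1-\gamma}\to0$, Lemma 2 applies with $\theta=1/2$ and $\rho'=c'/G$ for a small constant $c'$. If $\|z_1\|\le\rho'$, it yields $K'Gr\le4c_AGs+c_1\varepsilon$, which is false for large $K'$. Therefore, for small $r$,

$$\|z_0\|\ge\mu c'/G-c_1\varepsilon\ge\mu c'/(2G).\qquad∎$$

### F. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** As usual in MHE [4], we compare the minimizer with the true sequence. Both have cost at most $V$. Hence, both satisfy

$$\|\bar w_j\|+\|\bar v_j\|\le\sqrt{2\eta^{1-\nu}V}\,\omega(z_j),\qquad1\le j\le\nu.$$

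Let $E=\max_{0\le j\le\nu}\|z_j-x(t-j)\|$ for the minimizer. By Lemma 1(iv), $\omega$ is $L$-Lipschitz, so $\omega(z_j)\le\bar\omega+LE$ for $1\le j\le\nu$. The observability inequality gives

$$E\le K_o\sqrt V\,(2\bar\omega+LE)\le2K_o\bar\omega\sqrt V+E/2.\qquad∎$$

**Proof of Corollary 2.** The noise $w(t-1)$ is independent of $\hat x(t)-f(x(t-1))$, so $\mathbb E\|e(t)\|^2\ge n\varepsilon^2$. For $r\le r_0$, Theorem 1(a) provides the exponential term of the lower bound. For $r>r_0$ and small $\varepsilon$, that term is less than $\varepsilon^2$.

For $r<\varepsilon$, the upper bound follows from the boundedness of $\mathbb X$. Let $r\ge\varepsilon$. By (13), $\bar\omega\le(2+c_d)r$ for small $\varepsilon$. Let $W$ be the sum of the squared unweighted residuals of the true sequence over the window. By (11) and (12),

$$V\le\eta^M\|e(t-M)\|_P^2+W/r^2,\qquad W\le O(\varepsilon^2)+2\sum_{j=1}^M\|v(t-j)\|^2.$$

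Take $M$ so large that

$$8K_o^2L^2\eta^Md_P\le1,\qquad32K_o^2(2+c_d)^2\eta^M\|P\|\le1.$$

On the event $8K_o^2L^2W\le r^2$, Theorem 3 applies by Lemma 1(iii) and gives

$$\|e(t)\|^2\le\tfrac12\|e(t-M)\|^2+16K_o^2(2+c_d)^2W.\tag{17}$$

Since $\mathbb E\exp(W/(8\varepsilon^2))$ is bounded, the complementary event has probability at most $\bar c\,e^{-\underline cr^2/\varepsilon^2}$. On that event, we bound the error by the diameter of $\mathbb X$. Taking expectations, using $\mathbb EW=O(\varepsilon^2)$, and iterating proves (10).

Without the variance terms, the proof of Theorem 3 applies with $L=0$ and $\omega\equiv r$. Then (17) holds without exception, which gives the last claim. ∎

### G. Proof of Proposition 2

For $z\ne0$, let

$$g(z)=\frac{H_{*,i}(z)^2}{\sigma_*^2(z)}=\frac{a}{25(e^a-1-a)},\qquad a=z^2/4.$$

This function is positive and decreasing in $|z|$. Since $Y/\varepsilon$ is bounded in probability, it suffices to consider sequences $\varepsilon\to0$ with $Y=O(\varepsilon)$. By compactness, we may assume that the minimizers converge, $z_j\to z_j^*$. Recall that $\hat x(t)=F(z_1)$.

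*The case $p=1$.* There is $z^\circ\to0$ with $H(z^\circ)=y(t-1)$. Replacing $(z_1,z_0)$ by $(z^\circ,F(z^\circ))$ cannot decrease the cost, so

$$\frac{(y(t-1)-H(z_1))^2}{R(z_1)}+\eta\frac{(z_1-F(z_2))^2}{Q(z_2)}\le\eta\frac{(z^\circ-F(z_2))^2}{Q(z_2)}.$$

Dropping the first term gives $|z_1^*|\le2|F_*(z_2^*)|\le|z_2^*|$. If $z_1^*\ne0$, dropping the second term instead gives $g(z_1^*)\le\frac\eta4g(z_2^*)$. This contradicts the monotonicity of $g$. Hence, $z_1^*=0$ and $e(t)\to0$.

*The case $p\ge2$.* Use the detour $z_1=\dots=z_M=1$, $z_0=F_*(1)$ in (8). We have

$$g(1)<0.294,\qquad\frac{(1-F_*(1))^2}{\sigma_*^2(1)}<0.118,\qquad\eta^Md_P\le0.002.$$

Thus, $\Gamma_M<\Gamma:=0.12+0.588p$, and the optimal cost is at most $\Gamma_M+o(1)$.

Let $y_\perp$ be the component of $y(t-1)-H(0)$ orthogonal to $\mathbf 1=(1,\dots,1)^\top$. Suppose that $\|y_\perp\|^2>1.1\,\Gamma\varepsilon^2$. We first exclude $z_1^*=0$. In that case, Lemma 2 gives $z_1=O(\varepsilon)$, and (12) gives $H(z_1)=H(0)+z_1\mathbf 1+o(\varepsilon)$. Since $\sum_i\zeta_i=0$, every admissible $u$ in Appendix A satisfies

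$$|u(z_1)|=\Big|\frac1{10}\sum_iu(\varepsilon^\gamma\zeta_i)\Big|+o(\varepsilon)\le\frac{\varepsilon}{\sqrt{10}}+o(\varepsilon).$$

Hence, $R(z_1)\preceq(1.1+o(1))\varepsilon^2I$. The stage $j=1$ alone then costs at least $\Gamma-o(1)$, a contradiction.

Therefore, $z_1^*\ne0$, and the cost of the stage $j=1$ converges to $p\,g(z_1^*)<\Gamma$. It follows that $g(z_1^*)<0.648<g(2/3)$. Consequently, $|z_1^*|>2/3$, and

$$\lim|e(t)|=|F_*(z_1^*)|>F_*(2/3)>0.31.$$

Finally, given the process noise, $y_\perp/\varepsilon$ is a shifted standard Gaussian vector of dimension $p-1$. A shift cannot increase the Gaussian measure of a centered ball [14]. The event $\|y_\perp\|^2>1.1\,\Gamma\varepsilon^2$ thus has probability at least $\mathbb P(\chi^2_{p-1}>1.1\,\Gamma)$. ∎
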